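# A Short Proof of the Cohen–Megiddo Time Bounds for Two Variables per Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen and Megiddo proved that a system of $m$ linear inequalities in $n$ variables, with at most two variables in each inequality, can be solved in $\tilde O(mn^2)$ arithmetic operations deterministically, and in an expected $\tilde O(n^3+mn)$ operations with randomization. Their algorithms take $\tilde O(n)$ parallel time (expected, in the second case) on $O(mn)$ and $O(n^2+m)$ processors, respectively. We give a short, self-contained proof of all four bounds, with the same logarithmic factors in the operation counts. One algorithm, under two settings of its parameters, gives both results. The randomized version never errs, and its long original analysis is replaced by a random binary search.

## 1. Introduction

This paper is about linear systems of the following kind.

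**Definition 1.1** A system $Ax\le c$ of $m$ inequalities in $n$ real variables is a *TVPI system* if no row of $A$ has more than two nonzero entries. To *solve* it is to produce a solution or to report correctly that there is none.

Shostak [14] described the solutions of such systems in terms of paths and cycles in a graph. Aspvall and Shiloach [1] gave a polynomial algorithm, based on a test that locates a number relative to the feasible range of one variable. Megiddo [13] gave a strongly polynomial algorithm. Cohen and Megiddo [3] then obtained the following bounds. We count arithmetic operations, comparisons and uniform random choices at unit cost, and $\tilde O$ hides factors polylogarithmic in $m$ and $n$.

**Theorem 1.2** *Let $L=\log m+\log^2 n$. Every TVPI system can be solved*

i. *deterministically in $O(mn^2L)$ operations, and on a PRAM in $\tilde O(n)$ time with $O(mn)$ processors;*

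ii. *by a randomized algorithm that never errs, in an expected $O(n^3\log n+mnL\log^3 n)$ operations, and on a PRAM in $\tilde O(n)$ expected time with $O(n^2+m)$ processors.*

Hochbaum and Naor [9] gave a simple $O(mn^2\log m)$ algorithm that calls the Aspvall–Shiloach test. It yields the sequential half of part i. Dadush, Koh, Natura and Végh [5] gave a label-correcting algorithm that takes $O(m^2n^2)$ operations. Karczmarz [10] gave a simple randomized $O(mn^2\log m)$ algorithm, and a trade-off that improves on part ii for sparse systems. That trade-off calls the main randomized subroutine of [3]. We know of no earlier proof of part ii that avoids this subroutine.

The subroutine *locates a pool*: it tests one number per variable, in $\tilde O(mn)$ expected operations altogether. In [3] the numbers are classified by the shapes and sizes of their infeasibility certificates. A first stage estimates the size of one class, samples from it, and is analyzed through an intersection graph. A second stage, analyzed through a partial order, handles the remaining numbers.

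Our proof rests on two observations. First, the numbers in a pool, although they belong to different variables, translate into thresholds for any one fixed variable. These thresholds lie on a line, so a random binary search handles all of them. Second, the algorithm can be analyzed one cycle at a time, without reference to a feasible point. Feasible and infeasible inputs are then treated alike, and we need neither Shostak's characterization nor the Aspvall–Shiloach test. The only results we use without proof are linear-time selection [2] and textbook PRAM routines [11].

The other ingredients are borrowed. Repeated squaring with pruning at medians, and the notion of a pool, are from [3], building on the parametric search of [13]. The idea of propagating the outcome of one test to other variables is also from [3]. Inspecting a cycle found by propagating bounds goes back to [1]. Karczmarz [10] samples about $n/\ell$ vertices and tests their cycles of length $\ell$ at cost $O(m\ell)$ per test, a use of the sampling method of Ullman and Yannakakis [15]. The random search is Hoare's [7], applied to implicitly given numbers as in Matoušek's work [12].

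Section 2 sets up the graph of a system. Section 3 reduces solving a system to locating $O(L)$ pools. Section 4 locates a pool and completes the proof of Theorem 1.2. Section 5 has remarks on number sizes and space.

## 2. Preliminaries

### 2.1. The associated graph

We begin with a standard reduction [6, 8]. Check and remove the inequalities that have no variables, and drop unused variables. Put $X_i=x_i$ and $X_{-i}=-x_i$. Each inequality now has the form $\alpha X_u+\beta X_v\le c$ with $\alpha,\beta>0$, where $u=v$ if it involves only one variable. Replace it by two inequalities in new variables $y_{\pm1},\dots,y_{\pm n}$:

$$\alpha y_u-\beta y_{-v}\le c,\qquad \beta y_v-\alpha y_{-u}\le c .$$

If $x$ solves the old system, then $y=X$ solves the new one. If $y$ solves the new system, averaging the two inequalities shows that $x_i=(y_i-y_{-i})/2$ solves the old one.

The reduction only doubles $m$ and $n$. After renaming, we may therefore assume that the system is given by a directed multigraph $G=(V,E)$ with $n$ vertices and $m\ge n/2$ edges. An edge $e=(u,v)$ stands for the inequality

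$$x_v\le f_e(x_u),$$

where $f_e$ is an affine function with positive slope.

An inequality is *valid* if every solution satisfies it. For a walk $P=(e_1,\dots,e_k)$ from $u$ to $v$, let $|P|=k$ and $f_P=f_{e_k}\circ\dots\circ f_{e_1}$. The empty walk gives the identity. The function $f_P$ is affine and strictly increasing, and $x_v\le f_P(x_u)$ is valid.

### 2.2. Push phases

Start with labels $z^0_v\in\mathbb R\cup\{\infty\}$. The $t$th *push phase* is the Bellman–Ford step [4]

$$z^t_v=\min\Big\{z^{t-1}_v,\ \min_{e=(u,v)}f_e(z^{t-1}_u)\Big\}\qquad(v\in V).$$

A phase takes $O(m)$ operations. By induction on $t$,

$$z^t_v=\min\{f_P(z^0_u): u\in V,\ P\text{ a walk from }u\text{ to }v,\ |P|\le t\}.\tag{1}$$

At the same cost we can keep, with each finite label, the function $f_P$ of a walk that attains it.

### 2.3. Boxes and witnesses

The algorithm maintains for each vertex $v$ a closed interval $S_v\subseteq\mathbb R$, with possibly infinite ends $a_v\le b_v$. These intervals form the *box*. Initially $S_v=\mathbb R$. To *impose* a linear inequality in the single variable $x_v$ is to intersect $S_v$ with its solution set. We impose only valid inequalities, so the box shrinks but always contains every solution. If an interval becomes empty, the whole algorithm stops and reports "infeasible".

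A *cycle* always means a simple directed cycle of $G$. For vertices $u,v$ of a cycle $C$, let $C[u,v]$ be the path along $C$ from $u$ to $v$, which is empty if $u=v$. Let $f_{C,u}$ be the function of the walk that goes once around $C$ from $u$. The slope of $f_{C,u}$ does not depend on $u$. If it is less than 1, we call $C$ *contracting*.

A contracting cycle implies upper bounds on its variables. The next definition describes evidence that the box does not yet reflect these bounds.

**Definition 2.1** Given real numbers $p_u,p_v$, an edge $e=(u,v)$ *descends* if $f_e(p_u)\le p_v$. It descends *strictly* if $f_e(p_u)<p_v$. A *witness* $(C,p)$ is a contracting cycle $C$ with real numbers $p_v$ $(v\in C)$ such that every edge of $C$ descends, at least one of them strictly. The witness is *in the box* if $p_v\in S_v$ for all $v\in C$.

Composing along a witness gives $f_{C[u,v]}(p_u)\le p_v$ and $f_{C,u}(p_u)<p_u$. Since the slope of $f_{C,u}$ is less than 1, for all $u,v\in C$ we have

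$$f_{C[u,v]}(p_u)\le p_v,\qquad\text{and}\qquad f_{C,u}(\lambda)<\lambda\ \text{ for all }\lambda\ge p_u.\tag{2}$$

## 3. The basic algorithm

### 3.1. The framework

Throughout this section a family of cycles, called *covered*, is fixed. In Section 4 we choose the family and solve the following problem for it.

**Problem 3.1** [Locate a pool] Given real numbers $\xi_v$ $(v\in V)$, impose valid inequalities so that the following holds. If $(C,p)$ is a witness in the resulting box and $C$ is covered, then every $v\in C$ satisfies $b_v\le\xi_v$ or $\xi_v\le p_v$.

We use pools to thin out a second multigraph $H$ on $V$, whose edges carry functions of walks in $G$. Edges are *parallel* if they have the same tail and the same head. Push phases and pool location always take place in $G$.

**Algorithm 3.2** [Prune] Repeat while $H$ has parallel edges:

i. Split each class of parallel edges into pairs, leaving at most one edge over.

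ii. For each $u$, consider the pairs with tail $u$ whose two functions have different slopes. Let $\xi_u$ be a median of the arguments at which these pairs cross, or 0 if there are no such pairs.

iii. Locate the pool $\xi$. Put $J_u=(-\infty,\xi_u]$ if $b_u\le\xi_u$, and $J_u=[\xi_u,\infty)$ otherwise.

iv. For each $u$ and each pair with tail $u$, if one function is at most the other throughout $J_u$, keep that edge and discard the other. Break ties arbitrarily.

In the main algorithm, $M$ stands for a sufficiently large real number and is kept as a symbol. Labels are then affine functions of $M$, compared first by slope and then by constant term. There are finitely many comparisons, so the symbolic run agrees with the numerical run for every large enough $M$.

**Algorithm 3.3** [Solve a system]

i. Set $H\leftarrow G$ and prune $H$.

ii. Repeat $\lceil\log_2 n\rceil$ times: for every two-edge walk of the current $H$, add an edge with the same ends and the composed function; then prune $H$.

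iii. For each loop $e=(v,v)$ of $H$, impose $x_v\le f_e(x_v)$.

iv. Perform $3n$ push phases from $z^0_v=\min\{b_v,M\}$. If $z^{3n}_v<a_v$ for some $v$, report "infeasible". Otherwise, if $z^{3n}=z^{3n-1}$, return $z^{3n}$.

v. If neither case applies, find a cycle $Q$, a vertex $w\in Q$ and an index $n\le i\le 2n$ with $f_{Q,w}(z^i_w)<z^i_w$. If $Q$ is not contracting, report "infeasible". If it is contracting, report "failure".

When a vector is returned, each input inequality is a linear condition on $M$ that holds for all large $M$. A suitable real value of $M$ is thus found in $O(m)$ operations.

### 3.2. Correctness

**Proposition 3.4** *Step v can be carried out in $O(n)$ operations. Every answer of Algorithm 3.3 other than "failure" is correct.*

*Proof:* Record the edge responsible for each decrease of a label. Suppose the label of $v$ decreases in phase $t\ge2$ through the edge $(u,v)$. Then the label of $u$ decreased in phase $t-1$, since otherwise $v$ would have received the same value earlier. Tracing back from a decrease in phase $3n$ therefore gives a walk $u_0,\dots,u_{3n}$, with edges $e_1,\dots,e_{3n}$, such that

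$$z^t_{u_t}=f_{e_t}(z^{t-1}_{u_{t-1}})<z^{t-1}_{u_t}\qquad(1\le t\le 3n).$$

The first repetition $u_i=u_j=w$, $i<j$, among $u_n,\dots,u_{2n}$ closes a cycle $Q$. It satisfies $f_{Q,w}(z^i_w)=z^j_w<z^{j-1}_w\le z^i_w$, as step v requires.

A vector that a push phase leaves unchanged is a solution. Now suppose the system has a solution $x$, and take $M\ge\max_v x_v$. Since $x$ is in the box, (1) gives $a_v\le x_v\le z^t_v$ for all $v$ and $t$. So step iv does not report "infeasible". In step v, the function $f_{Q,w}(\lambda)-\lambda$ is nonnegative at $x_w$ and negative at $z^i_w\ge x_w$. Hence $Q$ is contracting, and step v does not report "infeasible" either. ∎

**Proposition 3.5** *After step iii, the box contains no witness whose cycle is covered.*

*Proof:* Suppose it contains such a witness $(C,p)$. This witness was then in every earlier box. By Problem 3.1, $p_u\in J_u$ for all $u\in C$ in every pruning iteration. Hence a discarded edge with tail $u\in C$ leaves behind a parallel edge whose value at $p_u$ is no larger.

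Call a closed walk of $H$ on vertices of $C$ *good* if all its edges descend, at least one strictly. Initially $C$ is a good walk of length at most $n$. By the previous paragraph, pruning preserves the existence of a good walk of any given length.

The composition of two descending edges descends, and does so strictly if either of them does. So each repetition of step ii turns a good walk of length $k$ into one of length $\lceil k/2\rceil$. In the end $H$ has a loop $e$ at some $v\in C$ with $f_e(p_v)<p_v$. Step iii then removes $p_v$ from $S_v$, a contradiction. ∎

For each vertex $w$ that lies on a contracting cycle, fix one such cycle $C$ for which the fixed point of $f_{C,w}$ is least. Call it the *critical cycle* of $w$. There are at most $n$ critical cycles, and they depend only on $G$. They are used only in the analysis.

**Proposition 3.6** *If every critical cycle is covered, Algorithm 3.3 does not report "failure".*

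*Proof:* Suppose it does. Fix a large enough real $M$, and put $\mu=z^i_w$. Since $Q$ is contracting and $f_{Q,w}(\mu)<\mu$, the number $\mu$ exceeds the fixed point of $f_{Q,w}$. Hence the critical cycle $C$ of $w$ also has $f_{C,w}(\mu)<\mu$. Thus $p_v=f_{C[w,v]}(\mu)$ defines a witness on $C$.

Let $v\in C$. Step iv did not stop, and at least $n$ phases follow phase $i$. So (1), applied from phase $i$ on, gives

$$a_v\le z^{3n}_v\le f_{C[w,v]}(z^i_w)=p_v .$$

Also, by (2), (1) and $i\ge n$,

$$f_{C[v,w]}(p_v)\le p_w=z^i_w\le f_{C[v,w]}(z^0_v),$$

whence $p_v\le z^0_v\le b_v$. The witness is therefore in the box, contrary to Proposition 3.5. ∎

### 3.3. Complexity

**Proposition 3.7** *Algorithm 3.3 locates $O(L)$ pools and performs $O(n^3\log n+mnL)$ other operations.*

*Proof:* In a pruning iteration, let $N$ be the number of edges of $H$ minus the number of nonempty parallel classes. At least $N/2$ pairs are formed. A pair with tail $u$ loses an edge unless its functions have different slopes and cross in the interior of $J_u$. By the choice of the medians, at least half of the pairs lose an edge. So $N$ drops to at most $3N/4$. Apart from the pool, the iteration takes $O(N+n^2)$ operations.

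Step i starts with $N\le m$. Each of the $O(\log n)$ prunings in step ii starts with $N=O(n^3)$. Hence there are $O(L)$ iterations, which take $O(m+n^3\log n+n^2L)$ operations in all. Steps iii–v take $O(mn)$. The bound follows because $n\le2m$. ∎

## 4. Locating a pool

### 4.1. The algorithm

Each vertex $s$ is given a *budget* $\ell_s\in\{1,\dots,n\}$ and a set $R_s$ of *targets*. Every target must be reachable from $s$ by a walk of at most $\ell_s$ edges. These parameters stay fixed during a run of Algorithm 3.3.

**Definition 4.1** A cycle $C$ is *covered* if every $v\in C$ is a target of some $s\in C$ with $\ell_s\ge|C|$.

For $v\in R_s\cup\{s\}$, define

$$D_{sv}(\lambda)=\min\{f_P(\lambda): P\text{ a walk from }s\text{ to }v,\ |P|\le\ell_s\}.$$

The inequality $x_v\le D_{sv}(x_s)$ is valid. The function $D_{sv}$ is an increasing bijection of $\mathbb R$, with inverse $D_{sv}^{-1}(\xi)=\max_P f_P^{-1}(\xi)$, taken over the same walks. Each of the following computations takes $O(m\ell_s)$ operations.

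- *All values $D_{sv}(\lambda)$, for one $\lambda$.* Perform $\ell_s$ push phases from the label $\lambda$ at $s$ and $\infty$ elsewhere.
- *One value $D_{sw}^{-1}(\xi)$.* Start from the label $\xi$ at $w$ and $-\infty$ elsewhere. Perform $\ell_s$ phases along reversed edges, with $f_e^{-1}$ and maxima in place of $f_e$ and minima. Read the label at $s$.

Seen from $s$, a pool is the set of thresholds $\tau_v=D_{sv}^{-1}(\xi_v)$, $v\in R_s$. We cannot afford to compute them all. But we can compute any one of them, and we can compare any $\lambda$ with all of them at once, because $D_{sv}(\lambda)-\xi_v$ has the sign of $\lambda-\tau_v$. A random binary search needs nothing more.

**Algorithm 4.2** [Locate a pool] Set $U_s\leftarrow R_s$ for all $s$. Perform *rounds* until all the sets $U_s$ are empty. In a round, each $s$ with $U_s\ne\emptyset$ does the following.

i. Choose $w\in U_s$ uniformly at random, and compute $\lambda=D_{sw}^{-1}(\xi_w)$.

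ii. Compute all $D_{sv}(\lambda)$, and the function $f_W$ of a closed walk $W$ that attains $D_{ss}(\lambda)$. Impose $x_s\le f_W(x_s)$.

iii. If now $b_s<\lambda$, then for every $v\in U_s$ with $D_{sv}(\lambda)\le\xi_v$, impose $x_v\le\xi_v$ and remove $v$ from $U_s$.

iv. Otherwise, remove from $U_s$ every $v$ with $D_{sv}(\lambda)\ge\xi_v$.

**Proposition 4.3** *Algorithm 4.2 solves Problem 3.1.*

*Proof:* The inequality of step ii is valid. So are those of step iii, since there every solution satisfies $x_s\le b_s<\lambda$, and hence $x_v\le D_{sv}(x_s)\le D_{sv}(\lambda)\le\xi_v$.

Let $(C,p)$ be a witness in the resulting box, with $C$ covered, and let $v\in C$. Choose $s\in C$ with $v\in R_s$ and $\ell_s\ge|C|$. Consider the round in which $v$ leaves $U_s$. If it leaves in step iii, then $b_v\le\xi_v$ from then on.

Suppose it leaves in step iv, so that $\lambda\le b_s$ at the time of the test. We claim that $\lambda\le p_s$. If not, then $a_s\le p_s<\lambda\le b_s$ at that time, so $\lambda$ satisfies the inequality just imposed in step ii. By the choice of $W$ and by (2),

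$$\lambda\le f_W(\lambda)\le f_{C,s}(\lambda)<\lambda,$$

which is absurd. The claim and (2) now give

$$\xi_v\le D_{sv}(\lambda)\le D_{sv}(p_s)\le f_{C[s,v]}(p_s)\le p_v .\qquad∎$$

The proof does not depend on how the steps of different vertices are interleaved, so they may run concurrently.

**Proposition 4.4** *A round takes $O(m\sum_s\ell_s)$ operations. For every pool and every initial box, the expected number of rounds is $O(\log n)$.*

*Proof:* The first statement follows from the costs above. For the second, order the $k$ members of $U_s$ by their thresholds, and suppose $w$ is the $j$th. Step iii removes all $v$ with $\tau_v\ge\tau_w$, and step iv removes all $v$ with $\tau_v\le\tau_w$. In either case at most $\max\{j-1,k-j\}$ members remain. The average of this quantity over $j$ is at most $3k/4$.

After $t$ rounds, the expectation of $\sum_s|U_s|$ is thus at most $n^2(3/4)^t$. By Markov's inequality, the expected number of rounds is at most $\sum_{t\ge0}\min\{1,n^2(3/4)^t\}=O(\log n)$. ∎

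### 4.2. Choosing the parameters

*Proof of Theorem 1.2:* We run Algorithm 3.3, with Algorithm 4.2 as its subroutine.

**The deterministic bound.** Take $\ell_s=n$ and $R_s=\{s\}$ for all $s$. Every cycle is covered, so the system is solved, by Propositions 3.4 and 3.6. Every random choice is from a singleton, so the algorithm is deterministic. A pool takes one round, of $O(mn^2)$ operations. By Proposition 3.7, the total is $O(n^3\log n+mn^2L)=O(mn^2L)$.

**The randomized bound.** Let $K=2\lceil\log_2 2n\rceil$. Draw independent uniform integers $r_s\in\{1,\dots,n\}$, and put

$$\ell_s=\min\{n,\lfloor Kn/r_s\rfloor\}.$$

Let $R_s$ consist of all vertices reachable from $s$ within $\ell_s$ edges. These sets are found in $O(mn)$ operations. We have

$$\mathbf E\,\ell_s\le K\sum_{r=1}^n\frac1r=O(\log^2n).$$

By Propositions 3.7 and 4.4, applied with the budgets fixed and then averaged over them, one run takes an expected $O(n^3\log n+mnL\log^3n)$ operations.

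A cycle of length $k$ is covered as soon as one of its vertices has $\ell_s\ge k$, that is, $r_s\le Kn/k$. Since $Kn/k\ge1$, each vertex satisfies this with probability at least $\min\{1,K/(2k)\}$. So the cycle is uncovered with probability at most $e^{-K/2}\le1/(2n)$. There are at most $n$ critical cycles. By Proposition 3.6, a run reports "failure" with probability at most $1/2$.

After a failure we start again with fresh random choices. The $t$th run takes place with probability at most $2^{1-t}$, and this event is independent of that run's own choices. The expected cost therefore at most doubles. The final answer is correct by Proposition 3.4.

**The parallel bounds.** Minima, prefix sums and sorting take polylogarithmic time and nearly linear work on a PRAM [11]. Hence so does a push phase, the formation of all two-edge walks (measured by its $O(n^3)$ size), and a pruning iteration apart from its pool. In a round all vertices proceed concurrently, each for at most $2n$ phases. Computing the targets and performing steps iv and v of Algorithm 3.3 take $\tilde O(n)$ time.

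The deterministic algorithm has $O(L)$ rounds, and the randomized one has an expected $O(L\log n)$. So the depth is $\tilde O(n)$ and the work is $\tilde O(mn^2)$ in the first case. In the second case the expected depth is $\tilde O(n)$ and the expected work is $\tilde O(n^3+mn)$. By Brent's scheduling principle [11], with processors allocated by prefix sums, $q$ processors need time $\tilde O(\text{work}/q+\text{depth})$. Taking $q=mn$ and $q=n^2+m$, respectively, completes the proof. ∎

## 5. Concluding remarks

Both algorithms are strongly polynomial, the second in expectation. Every edge of $H$ represents a walk of fewer than $2n$ edges of $G$. Every pool value, threshold, interval end and label is obtained by a bounded number of arithmetic operations from the coefficients of boundedly many walks of length $O(n)$. For rational input, all these numbers therefore have polynomial size.

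The logarithmic factors in the parallel times depend on the PRAM variant, and we have not tracked them. The number of successive push phases is $O(nL)$ in the deterministic case and an expected $O(nL\log n)$ in the randomized case. The corresponding bounds in [3] are $O(nL)$ and $O(nL\log^3n)$.

The introduction of [3] also mentions a space bound of $O(n^2+m)$. As written, Algorithm 3.3 stores $O(n^3+m)$ edges. Sequentially this can be avoided as follows. Fix a pairing rule. During a pruning in step ii, the surviving edges with tail $u$ are determined by the previous pruned graph and by the $O(\log n)$ half-lines $J_u$ chosen so far. They can be regenerated in $O(n^2)$ operations whenever needed, one tail at a time. This gives $O(n^2+m)$ space and leaves the deterministic operation count unchanged. In the randomized count, $n^3\log n$ becomes $n^3\log^2n$. We do not prove that this extra logarithm can be avoided under the space restriction.

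The term $n^3$ comes only from repeated squaring. Karczmarz [10] has reduced it for sparse systems. To our knowledge, the question raised in [3] of whether $\tilde O(mn)$ operations always suffice remains open.
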